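# On the Price of a General-Purpose Sample from Graph Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Priority Sampling (GPS) keeps a single reservoir of edges and estimates any subgraph by a product of edge estimators. For sums over single edges, samples tuned to different objectives can be replaced by one sample no larger than their total size. We show that this fails for subgraphs when the sampling weights may depend on the history of the run, and we determine the worst-case cost up to a constant factor.

For each fixed $k\ge3$ we construct a GPS reservoir of capacity $m$ and pair it with a uniform reservoir of constant capacity. Any weighted edge sample whose product estimators match the mean squared error of both, on queries about subgraphs with at most $k$ edges, has expected size $\Omega(m^{k-1})$. This holds even if the sample is built offline. Conversely, for $k\ge2$, any GPS samplers of total capacity $m$, each of capacity at least $2k$, are matched by one sample of expected size $O(m^{k-1})$. This bounds the sample size, and not the working memory needed to select it.

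A gap also occurs for ordinary motif counts with constant failure probability. On a class of streams with $\Theta(n^2)$ edges, GPS counts triangles with capacity $O(n)$ and four-cycles with capacity $O(n)$, but needs $\Theta(n^{3/2})$ to count both from one reservoir.

## 1. Introduction

A sample of a massive graph is often collected before anyone knows what will be asked of it. Ahmed, Duffield, Willke and Rossi [1] designed GPS for this situation. Each stored edge carries one number, its inverse-probability estimator, and a subgraph is estimated by multiplying these numbers. The product stays unbiased even when the weight of a new edge depends on what was sampled earlier. Weights can therefore be tuned to one objective while the sample remains usable for all others.

Suppose that two analysts have each tuned a weight rule. How large must one sample be to serve both as well as their own samples would? For subset sums it suffices to add the two sizes [4, 5]. For subgraphs, the experiments in [1] show that one reservoir estimates triangles and wedges well together. One might expect the sizes to add in general.

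We show that they do not. An adaptive rule can gain its accuracy by keeping a few *rare* edges and then sampling heavily around them. If a second objective needs those edges to be sampled more often, the first rule can no longer afford to follow them all. Our lower bounds show that no redesign of the sample avoids this conflict.

**Contributions.** Throughout, $k$ is a fixed bound on the number of edges in a queried subgraph.

- *Lower Bound.* For $k\ge3$, matching the mean squared errors of one GPS reservoir of capacity $m$ and one uniform reservoir of constant capacity can require $\Omega(m^{k-1})$ edges. The bound applies to every weighted sample with unbiased edge estimators that is used with the product estimator (Section 4).
- *Matching Upper Bound.* For $k\ge2$, GPS samplers of capacities $m_i\ge2k$ are matched, with no loss in variance, by a sample of expected size $O(\sum_i m_i^{k-1})$. The algorithm needs no knowledge of future edges, but it uses inclusion probabilities and second moments of the given samplers. Sizes thus add, up to a constant, for edges and wedges, and cease to add at three edges (Section 5).
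- *Motif Counts.* On an explicit class of streams, estimating both triangles and four-cycles to within 10%, each with probability 0.9, needs a polynomially larger GPS reservoir than estimating either alone. This covers post-stream and in-stream estimation (Section 6).

These results concern a single sample with one estimator per edge, as in [1]. Separate reservoirs can always be kept at the sum of their costs, so the results show that keeping them separate can be polynomially cheaper. Related work is in Section 7, conclusions are in Section 8, and all proofs are in Section 9.

## 2. Antecedents to This Work

**Priority Sampling.** Priority sampling [6] gives unbiased, uncorrelated item estimators from a sample of fixed size. Szegedy [11] proved that, given one extra item, its total variance is at most that of any unbiased sampling scheme. Ahmed et al. [1] extended unbiasedness to products under adaptive weights by a martingale argument.

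**Multi-Objective Sampling.** Cohen, Kaplan and Sen [5] and Cohen [4] combine samples by giving each item the largest of its inclusion probabilities. The sizes at most add, and no subset sum loses accuracy. This settles the case $k=1$ of our question for fixed weights. We know of no earlier superadditive lower bound, or general upper bound, for adaptive samplers with $k\ge2$.

**Sampling Around Sampled Edges.** Neighborhood sampling [10] and graph sample-and-hold [2] favor edges adjacent to an edge already chosen. Our constructions use the same idea, and the main one applies it at many scales at once.

## 3. Framework

### 3.1 Notation and Problem Definition

The stream is a fixed sequence of distinct edges, which we identify with their arrival times. For a vector $Z$ indexed by edges, put $Z_J=\prod_{e\in J}Z_e$. We write $\mathbb E[W;G]$ for $\mathbb E[W\mathbf 1_G]$. Implied constants depend only on $k$.

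**GPS.** An arriving edge $e$ receives a weight $w_e>0$ and the priority $w_e/u_e$, where the $u_e$ are independent and uniform on $(0,1]$. The reservoir $\hat K_t$ holds the $m$ edges of highest priority seen by time $t$. The threshold $z_t$ is the largest discarded priority, or $0$ if there is none. With $\pi_e(z)=\min\{1,w_e/z\}$, the edge estimator is
$$X_e(t)=\mathbf 1\{e\in\hat K_t\}/\pi_e(z_t).$$
We set $X_e(t)=1$ before $e$ arrives, and omit $t$ at the end of the stream.

A *weight rule* chooses $w_e$ from the arriving edge and the *history*. The history consists of the earlier edges, weights and reservoirs, the priorities of discarded edges, and any private randomness. It excludes the priorities of stored edges.

**Weighted Samples and Queries.** A *weighted sample* is any random real vector $Z$ with $\mathbb EZ_e=1$ for every edge. Its *size* is its number of nonzero entries. A *query of order $k$* assigns coefficients $a_J\ge0$ to the nonempty sets $J$ of at most $k$ edges. Its value is $N=\sum_Ja_J$, and its product estimator is
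$$\hat N(Z)=\sum_Ja_JZ_J .$$
Coefficients in $\{0,1\}$ give the retrospective subgraph counts of [1].

We say that $Z$ *$\lambda$-matches* a GPS sample $X$ if, for every query of order $k$,
$$\mathbb E\big(\hat N(Z)-N\big)^2\le\lambda\operatorname{Var}\hat N(X).$$
For $\lambda=1$ we say that $Z$ *matches* $X$. We seek the smallest weighted sample that matches several GPS samples at once.

### 3.2 Two Properties of GPS

The first property is essentially Theorem 2 of [1]. We include a proof because we need it with respect to the full history.

**Lemma 1.** *For every edge set $J$, the process $X_J(t)$ is a supermartingale with respect to the history. It is a martingale if $|J|\le m$. Each $X_e(t)$ starts at $1$ and is nondecreasing until it drops to $0$, where it stays.*

As in [1], it follows that for $|J\cup J'|\le m$,
$$\operatorname{Cov}(X_J,X_{J'})=\mathbb E\big[X_{J\cup J'}(X_{J\cap J'}-1)\big]\ge0.\tag{1}$$

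The second property lets us design rules in terms of probabilities. A *coin rule* lets edge $e$ *pass* with a probability $p_e\in(0,1]$ determined by the stream so far and the earlier coins. Let $\xi_e$ indicate that $e$ passes, and put $Y_e=\xi_e/p_e$ and $M=\sum_e\xi_e$. Let $\mathbb E_J$ denote expectation when the edges of $J$ are forced to pass. Then $\mathbb E[Y_JF]=\mathbb E_J[F]$ for any function $F$ of the coins.

**Lemma 2.** *Set aside the first $m+1$ edges as spare edges, and fix a coin rule on the others. There is a weight rule for GPS with capacity $m$ such that every set $J$ of $j\le m/4$ non-spare edges satisfies*
$$\mathbb EX_J^2\le\mathbb E_J\big[Y_J(1+2M/m)^j\big].$$

## 4. Two Reservoirs That Are Costly to Merge

Fix $k\ge3$ and put $r=k-1$. Let $m\ge4k$ be a power of two, and let $n=m^k$. The stream consists of $m+1$ spare edges followed by $n$ edges, which we renumber $1,\dots,n$. The graph is arbitrary. If it is a star, every queried subgraph is connected.

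For each power of two $D\in[m,n]$, cut the $n$ edges into consecutive *blocks* of length $D$, and define
$$\ell(D)=\min\{D/m,\;n/D\},\qquad c_D=\ell(D)^{\gamma},\qquad\gamma=\frac1{8k^3}.$$
Call $D$ *active* if $\ell(D)\ge\ell_0$. The values of $\ell$ are powers of two, each taken at most twice. We can therefore fix $\ell_0=\ell_0(k)$ so that
$$\sum_{D\text{ active}}1/c_D\le1/8.\tag{2}$$

> **Algorithm 1 (Cascade rule).** For each arriving edge $e$:
> 1. Let $p_e$ be the maximum of $1/n$ and all rates offered to $e$. Let $e$ pass with probability $p_e$.
> 2. If $e$ passes, then for every active $D$ with $Y_e\ge Dc_D^{2r^2}$, offer the rate $c_D(Y_e/D^k)^{1/r}$ to all later edges in the block of length $D$ that contains $e$.

Since $Y_e\le n$, an offer is at most $c_D(m/D)^{k/r}\le1$. The rule needs to remember only one rate for each $D$. We run it as GPS with capacity $m$ through Lemma 2.

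**Theorem 1 (Lower Bound).** *For each $k\ge3$ there is a constant $c$ such that the following holds for all $m$ as above and all $\lambda\ge2$. Let $X$ be the cascade sample of capacity $m$. Let $X'$ be the GPS sample with unit weights and capacity $\lceil\lambda^c\rceil$. Every weighted sample that $\lambda$-matches both $X$ and $X'$ has expected size at least $m^{k-1}/\lambda^c$.*

For constant $\lambda$, the two reservoirs hold $O(n^{1/k})$ edges, while a common sample needs $\Omega(n^{1-1/k})$. The proof compares $Z$ with $X$ only on individual $k$-edge subgraphs, and with $X'$ only on individual edges.

**Intuition.** Independent sampling at rate $1/D$ gives a $k$-edge subgraph the second moment $D^k$. The cascade does slightly better within blocks of length $D$, for all active $D$ simultaneously.

**Lemma 3.** *If $D$ is active and $J$ is a set of $k$ edges in one block of length $D$, the cascade sample satisfies $\mathbb EX_J^2=O(D^kc_D^{-r})$.*

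Any sample with this property must mostly avoid edge estimators slightly smaller than $D$.

**Lemma 4.** *Let $I$ be a set of $D$ edges, and let $Z$ be a random vector with $\mathbb EZ_J^2\le V$ for all $k$-subsets $J$ of $I$. For every $x>0$,*
$$\frac1D\sum_{e\in I}\mathbb E\big[|Z_e|;\ x<|Z_e|\le2x\big]\le\frac{2kx}D+\frac{2V^{1/k}}x.$$

Together, the scales exclude the whole range of values well between $m$ and $n$. The cascade complies by using estimators of order $n$. A small uniform sample excludes that option too. Only estimators of size $O(m)$ remain, and then $\Omega(n/m)$ edges must be stored.

## 5. Merging at the Optimal Cost

Fix $k\ge2$ and GPS samplers $X^1,\dots,X^q$ of capacities $m_i\ge2k$. For a nonempty set $A$ of at most $k$ edges that have arrived by time $t$, define
$$\rho^i_t(A)=\begin{cases}\Pr[A\subseteq\hat K^i_t],&|A|<k,\\[2pt] 1/\mathbb E\big[X^i_A(t)^2\big],&|A|=k.\end{cases}$$
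These numbers depend only on the rule and the first $t$ edges. By Cauchy–Schwarz, $\rho^i_t(A)\le\Pr[A\subseteq\hat K^i_t]$ in both cases.

The sum of $\rho^i_t$ over all $k$-sets can be of order $m^k$. However, the sets for which adaptivity gains more than a constant factor contribute much less.

**Lemma 5.** *There is a constant $C_1=C_1(k)\ge1$ with the following property. Call a $k$-set $J$ boosted for sampler $i$ at time $t$ if $\rho^i_t(J)>C_1\prod_{e\in J}\rho^i_t(e)$. Then*
$$\sum_{J\text{ boosted}}\rho^i_t(J)=O(m_i^{k-1}).$$

**Algorithm Description.** Put $\rho_t=\max_i\rho^i_t$. Let $\Gamma_1=2^{k+1}C_1$, and let $\Gamma_j=2^k$ for $2\le j\le k$. Give each set $A$ the cap
$$y_t(A)=\max\Big\{1,\ \frac1{\Gamma_{|A|}\,\rho_t(A)}\Big\}.$$
Call $A$ *tight* if $Z_A=y_t(A)$. The algorithm thins its sample as far as the caps permit.

> **Algorithm 2 (Merge).** When edge $t$ arrives, store it with $Z_t=1$. While some stored edge $e$ lies in no tight set:
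> 1. Let $\phi$ be the minimum of $y_t(A)/Z_A$ over stored sets $A\ni e$ with $|A|\le k$.
> 2. With probability $1/\phi$, multiply $Z_e$ by $\phi$. Otherwise set $Z_e=0$ and discard $e$.

**Theorem 2 (Upper Bound).** *At every time $t$, the sample of Algorithm 2 has unbiased product estimators, matches each of $X^1(t),\dots,X^q(t)$, and has expected size $O(\sum_im_i^{k-1})$.*

We make no claim about the time or memory needed to evaluate the caps.

**Corollary 1.** *Fix $k\ge2$ and let $m$ be large. Consider all streams and all collections of GPS samplers of total capacity at most $m$, each of capacity at least $2k$. In the worst case, the least expected size of a weighted sample matching the whole collection is $\Theta(m^{k-1})$. At most two samplers are needed to attain this order.*

## 6. Triangle & Four-Cycle Counting

Theorem 1 uses a specially built rule and measures mean squared error, which is sensitive to rare events. We now give a separation for global motif counts with constant failure probability.

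Let $d=8n$. A stream in the class $\mathcal C_n$ has three parts, in this order:

1. $n^2$ isolated edges.
2. $n$ disjoint double stars. Each has a *middle edge*, followed by $d$ leaf edges at its left end and $d$ at its right end.
3. A suffix. In each double star, one edge joins some left leaf to some right leaf. In one double star, a new vertex is also joined to both ends of the middle edge.

The streams differ only in their suffixes. Each has $\Theta(n^2)$ edges, one triangle and $n$ four-cycles.

Call a weight rule *accurate* for a motif if, on every stream in $\mathcal C_n$, its estimate is within 10% of the count with probability at least $0.9$. The estimate may be post-stream or in-stream. In the latter case, following [1], each copy contributes the product of the estimators of its earlier edges, taken just before its last edge arrives.

**Theorem 3 (Motif Counts).** *On $\mathcal C_n$, some GPS rule of capacity $O(n)$ is accurate for triangles, and another of capacity $O(n)$ is accurate for four-cycles. The least capacity of a single GPS rule accurate for both is $\Theta(n^{3/2})$.*

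## 7. Related Work

**Choosing Weights.** Later work revises weights during the stream [3], learns them [13], and treats adaptive thresholds in general [12]. Theorem 1 places no restriction on how the common sample is selected. It therefore applies to such methods whenever they use unbiased edge estimators and multiply them.

**Lower Bounds for One Motif.** Kallaugher and Price [8] prove lower bounds for triangle counting by streaming and by nonadaptive sampling. Jayaram and Kallaugher [7] give a one-pass triangle counter that is optimal, up to logarithmic factors, in its parameters. Those works measure the cost of one objective. Here each objective is cheap, and the cost arises from sharing a sample.

**Sparsifiers.** Motif cut sparsifiers [9] also weight a subgraph by the product of its edge weights. They preserve motif counts across cuts with a number of edges nearly linear in the number of vertices. Our benchmark is the size of the dedicated adaptive samples, which can be far below the number of vertices.

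## 8. Conclusion

For queries on at most $k\ge2$ edges, replacing adaptive reservoirs of total capacity $m$ by one weighted sample costs $\Theta(m^{k-1})$ edges in expectation in the worst case. Sharing costs only a constant factor for edges and wedges, and can cost a polynomial factor beyond them. It remains open whether the upper bound can be attained with comparably small working memory.

## 9. Proofs of Theorems

### 9.1 Properties of GPS

**Proof of Lemma 1.** The last claim holds because $z_t$ is nondecreasing and discarded edges never return.

For the rest we maintain an invariant. Given the history at time $t$, the stored priorities are independent, and that of $e$ exceeds $y\ge z_t$ with probability $\pi_e(y)/\pi_e(z_t)$.

Split the arrival of $f=t+1$ into two steps. First reveal whether its priority exceeds $z_t$. If so, set $X_f=1/\pi_f(z_t)$. Otherwise discard $f$ and set $X_f=0$. This preserves the invariant and the conditional mean of every $X_J$.

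Second, if there are now $m+1$ candidates, evict the lowest. We may assume $X_J>0$. If every candidate lies in $J$, then $|J|>m$ and $X_J$ becomes $0$. Otherwise, condition on the least priority $\tau$ of a candidate outside $J$. The candidates in $J$ all survive with probability $P=\prod\pi_e(\tau)/\pi_e(z_t)$, where the product is over those candidates. In that event $z_{t+1}=\tau$ and $X_J$ is multiplied by $1/P$, so its mean is preserved.

Given the evicted edge and its priority, the other priorities are independent and conditioned to exceed $z_{t+1}$. This restores the invariant. ∎

**Proof of Lemma 2.** Give the spare edges weight $1$, and let $z$ be the threshold after them. Give each later edge the weight $zp_e$, and say that it passes if its priority exceeds $z$, that is, if $u_e<p_e$. This can be read from the history, since stored edges have passed and discarded priorities are known.

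Condition on $z$ and on all coins. For the $m$ surviving spare edges and the $M$ passing edges, the values $z/\text{priority}$ are independent and uniform on $(0,1)$. The final reservoir holds the $m$ smallest.

Suppose all of $J$ passes. Let $\tau$ be the $(m-j+1)$-st smallest of the $m+M-j$ values outside $J$. Given $\tau$, the set $J$ is stored with probability $\tau^j$. In that event the threshold is $z/\tau$ and $X_J=Y_J\tau^{-j}$. The moments of the beta distribution give
$$\mathbb E[X_J^2\mid\text{coins}]=Y_J^2\,\mathbb E\tau^{-j}=Y_J^2\prod_{i=0}^{j-1}\frac{m+M-j-i}{m-j-i}\le Y_J^2(1+2M/m)^j.$$
Now take expectations and use $\mathbb E[Y_JF]=\mathbb E_J[F]$. ∎

The same beta calculation gives a known formula [6]. With unit weights, capacity $b\ge2$ and $T>b$ edges,
$$\mathbb EX_e^2=(T-1)/(b-1).\tag{3}$$

### 9.2 The Lower Bound

**Proof of Lemma 3.** Put $\theta=1-1/r$. Since $k\ge3$, we have $\theta\ge1/2$.

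*Step 1: high rates are rare.* Let $o=c_D(Y_f/D^k)^{1/r}$ be an offer made by $f$. The condition $Y_f\ge Dc_D^{2r^2}$ gives
$$o^\theta=c_D^\theta\,(D/Y_f)^{1/r^2}\,\frac{Y_f^{1/r}}D\le\frac{Y_f^{1/r}}{c_DD}.$$
The inequality $c_D^2\le(D/m)^{1/r}$ gives $o\le m^{-1/r}Y_f^{1/r}/(c_DD)$. Define
$$H_e=\sum_{D\text{ active}}\frac1{c_DD}\sum_fY_f^{1/r},$$
where $f$ ranges over the edges before $e$ in its block of length $D$. Then
$$p_e^\theta\le n^{-\theta}+H_e,\qquad p_e\le n^{-1}+m^{-1/r}H_e,\qquad\sum_eH_e\le\frac18\sum_fY_f^{1/r},\tag{4}$$
where the last inequality uses (2). Since $\mathbb EY_f^{1/r}=\mathbb Ep_f^\theta$, induction on $e$ with (2) yields
$$\mathbb Ep_e^\theta\le2n^{-\theta}.\tag{5}$$

*Step 2: few edges pass.* Let $g_e=(np_e)^{-1/r}+1/m$, so that $g_e\le2$, and put
$$\Phi=\sum_eg_e\xi_e=\sum_e(Y_e/n)^{1/r}+M/m.$$
By (4) and the identity $m^{1+1/r}=n^{1/r}$, every sequence of coins satisfies
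$$\sum_eg_ep_e\le2+2n^{-1/r}\sum_eH_e\le2+\Phi/4.$$

Now force $J$ to pass, and consider the factors $\exp(g_e\xi_e/2-g_ep_e)$. For $e\notin J$, the factor has conditional mean at most $1$, because $\exp(x)-1\le2x$ on $[0,1]$. For $e\in J$ it is at most $\exp(1)$. Multiplying the factors gives $\mathbb E_J\exp(\Phi/4)\le\exp(k+2)$. Since $M/m\le\Phi$,
$$\mathbb E_J(1+2M/m)^{2k}=O(1).\tag{6}$$

*Step 3: the product is small.* Let $I$ be the block containing $J$, and write $c=c_D$. Let $1/y$ be the rate of the first edge of $I$. Blocks are nested, so an edge before $I$ makes the same offers to all edges of $I$. Hence $p_e\ge1/y$ throughout $I$, with equality up to and including the first passing edge $f$ of $I$.

Suppose $y\ge Dc^{2r^2}$. Then $f$ offers $c(y/D^k)^{1/r}$ to the rest of $I$, which includes the last $r$ edges of $J$. So
$$Y_J\le y\cdot\frac{D^k}{c^ry}=D^kc^{-r}.$$

Otherwise $Y_J\le y^k\le D^kc^{2r^2k}$. This case depends only on coins before $I$, so forcing $J$ does not change its probability. By (5) and Markov's inequality, that probability is at most
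$$2\big(Dc^{2r^2}/n\big)^\theta\le2c^{2r^2}\ell(D)^{-1/2}=2c^{2r^2-4k^3}.$$
Since $4r^2k+2r^2+2r\le4k^3$, the two cases give $\mathbb E_JY_J^2\le3D^{2k}c^{-2r}$. Lemma 2, Cauchy–Schwarz and (6) complete the proof. ∎

**Proof of Lemma 4.** Let $L$ count the edges of $I$ with $x<|Z_e|\le2x$. Then $\binom Lkx^{2k}\le\sum_JZ_J^2$, where $J$ ranges over the $k$-subsets of $I$. Therefore
$$\mathbb E\big[(L-k)_+^k\big]\le k!\,\mathbb E\binom Lk\le D^kV/x^{2k}.$$
By Jensen's inequality, $\mathbb EL\le k+DV^{1/k}/x^2$. Multiply by $2x/D$. ∎

**Proof of Theorem 1.** Let $Z$ $\lambda$-match both samples. For a set $S$ of positive numbers, define
$$\nu(S)=\frac1n\sum_{e=1}^n\mathbb E\big[|Z_e|;\ |Z_e|\in S\big].$$
The total mass of $\nu$ is at least $1$, because $\mathbb EZ_e=1$. Put $\alpha=\gamma r/(4k)$. For a $k$-set $J$ in a block of active length $D$, matching and Lemma 3 give
$$\mathbb EZ_J^2\le2+2\lambda\operatorname{Var}X_J\le2\lambda\,\mathbb EX_J^2=O\big(\lambda D^k\ell(D)^{-4k\alpha}\big).$$

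*Middle values.* Let $x\in[m,n]$ be a power of two with $\ell=\ell(x)\ge\max\{16,\ell_0^2\}$. Choose a power of two $h\in[\ell^\alpha,2\ell^\alpha)$, and put $D=hx$. Then $\ell(D)\ge\ell/h\ge\sqrt\ell$, so $D$ is active. Applying Lemma 4 to every block of length $D$ gives
$$\nu\big((x,2x]\big)\le2k/h+O\big(\lambda^{1/k}h\,\ell^{-2\alpha}\big)=O\big(\lambda^{1/k}\ell^{-\alpha}\big).$$
Sum this over all $x$ with $\ell(x)\ge R$, where $R\ge\max\{16,\ell_0^2\}$ is a power of two. We obtain
$$\nu\big((mR,\,n/R]\big)=O\big(\lambda^{1/k}R^{-\alpha}\big).$$
Fix $R=\lambda^{O(1)}$ so that this is at most $1/4$.

*Large values.* Choose $c$ so that $\lambda^c\ge8\lambda R+2k$ for all $\lambda\ge2$. If $X'$ stores the whole stream, then $Z$ is identically $1$ and we are done. Otherwise (3) gives
$$\mathbb EZ_e^2\le\lambda\,\mathbb E(X'_e)^2\le\frac{2\lambda n}{8\lambda R}=\frac n{4R}.$$
Hence $\nu\big((n/R,\infty)\big)\le1/4$.

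It follows that $\nu\big((0,mR]\big)\ge1/2$. The expected size of $Z$ is therefore at least $n/(2mR)\ge m^{k-1}/\lambda^c$. ∎

### 9.3 The Upper Bound

**Proof of Lemma 5.** The proof uses the standard devices of size-biasing and a second moment over overlapping pairs. Drop the indices $i$ and $t$. Choose $\delta>0$ with $k\sqrt\delta+\sqrt{k2^k\delta}\le1/4$, and set $C_1=4\delta^{-k}$.

Let $B$ be the sum in the lemma, and assume $B>0$. For boosted $J$, put $\mu(J)=\rho(J)/B$. For any $A$, let $\mu(A)$ be the sum of $\mu(J)$ over boosted $J\supseteq A$. Define a probability measure on pairs $(J,X)$ by
$$Q(G)=\sum_J\mu(J)\,\mathbb E[X_J;\,G].$$
Call a set $A$ *large* if $2\le|A|\le k$ and $X_A\mu(A)>\delta/m$. Consider three events:

- $G_1$: $X_J\rho(J)>4$.
- $G_2$: $X_J\rho(J)\le4$, and $J$ contains a large set.
- $G_3$: $J$ contains no large set, and some $e\in J$ has $X_e\rho(e)\le\delta$.

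These cover all cases. Indeed, outside $G_1$ a boosted set satisfies $\prod_{e\in J}X_e\rho(e)<\delta^k$.

First, $Q(G_1)\le\sum_J\mu(J)\rho(J)\,\mathbb EX_J^2/4=1/4$.

Next, by Markov's inequality, the expected number of large sets is at most $(m/\delta)\sum_A\mu(A)\le2^km/\delta$. Each lies in at most $m^{k-2}$ stored $k$-sets. On $G_2$ we have $\mu(J)X_J\le4/B$, so
$$Q(G_2)\le\frac{2^{k+2}m^{k-1}}{\delta B}.$$

For $G_3$, define
$$W_e=\sum_{J\ni e}\mu(J)X_J\,\mathbf 1\{X_e\rho(e)\le\delta\text{ and }J\text{ contains no large set}\}.$$
Expand $W_e^2$ and group the pairs $J,J'$ by $A=J\cap J'$. We have $X_JX_{J'}=X_{J\cup J'}X_A$ and $\mathbb EX_{J\cup J'}=1$. The indicators bound $X_A$ by $\delta/\rho(e)$ if $A=\{e\}$, and by $\delta/(m\mu(A))$ otherwise. The pairs with intersection $A$ have total coefficient at most $\mu(A)^2$. Thus
$$\mathbb EW_e^2\le\frac{\delta\mu(e)^2}{\rho(e)}+\frac{2^k\delta\mu(e)}m.$$
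Since $W_e$ vanishes unless $e$ is stored, Cauchy–Schwarz gives
$$\mathbb EW_e\le\sqrt{\rho(e)\,\mathbb EW_e^2}\le\sqrt\delta\,\mu(e)+\sqrt{2^k\delta\,\mu(e)\rho(e)/m}.$$
Now $\sum_e\mu(e)=k$ and $\sum_e\rho(e)\le m$. A second use of Cauchy–Schwarz gives
$$Q(G_3)\le\sum_e\mathbb EW_e\le k\sqrt\delta+\sqrt{k2^k\delta}\le1/4.$$
Hence $Q(G_2)\ge1/2$, and $B\le2^{k+3}m^{k-1}/\delta$. ∎

**Proof of Theorem 2.**

*The caps always hold.* Whenever $A\setminus\{t\}$ is nonempty, we have $\rho^i_t(A)\le\rho^i_{t-1}(A\setminus\{t\})$. If $|A|=k$ and $t\notin A$, this follows from Lemma 1 and Jensen's inequality. In the other cases it holds because discarded edges never return.

As $\Gamma_j$ is nonincreasing in $j$, we get $y_t(A)\ge y_{t-1}(A\setminus\{t\})$. So inserting $Z_t=1$ preserves all the inequalities $Z_A\le y_t(A)$. The choice of $\phi$ preserves them during the loop.

Each iteration has $1<\phi<\infty$. It either discards $e$ or places $e$ in a tight set, and it leaves existing tight sets unchanged. The loop therefore ends within $t$ iterations. Each iteration also preserves the conditional mean of every product, so $\mathbb EZ_J=1$ for all $J$. From now on we omit $t$.

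*Variance.* Fix a query and a sampler $i$. For nonempty $A$, put $a(A)=\sum_{J\supseteq A}a_J$ and $N_A=\sum_{J\supseteq A}a_JX^i_J$. Then
$$\operatorname{Var}N_A\ge a(A)^2\big(1/\rho^i(A)-1\big).$$
For $|A|=k$ this is an equality. For $|A|<k$ it is Cauchy–Schwarz, because $N_A$ vanishes unless $A$ is stored.

By (1), all covariances are nonnegative. Each pair $J,J'$ has at most $2^k$ common subsets, so $\sum_A\operatorname{Var}N_A\le2^k\operatorname{Var}\hat N(X^i)$.

For $Z$, disjoint sets have covariance zero. If $J\cap J'=A\neq\emptyset$, then
$$\operatorname{Cov}(Z_J,Z_{J'})=\mathbb E[Z_{J\cup J'}Z_A]-1\le y(A)-1\le2^{-k}\big(1/\rho^i(A)-1\big).$$
Summing over pairs gives
$$\operatorname{Var}\hat N(Z)\le2^{-k}\sum_Aa(A)^2\big(1/\rho^i(A)-1\big)\le\operatorname{Var}\hat N(X^i).$$

*Size.* Let $J$ be a tight $k$-set that is not boosted for some $i$ attaining the maximum in $\rho(J)$. Then $\rho(J)\le C_1\prod_{e\in J}\rho(e)$. Every edge has $y(e)\le1/\rho(e)$. If some $e\in J$ had $y(e)>1$, we would get
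$$Z_J\le\prod_{e\in J}y(e)\le\frac1{\Gamma_1\prod_{e\in J}\rho(e)}\le\frac1{2^{k+1}\rho(J)}<y(J),$$
contradicting tightness. So every edge of $J$ has $Z_e=y(e)=1$ and is itself a tight set.

Consequently, each stored edge lies in a tight set $A$ that either has fewer than $k$ edges or is boosted for a maximizing $i$. By Markov's inequality, $A$ is tight with probability at most $1/y(A)\le\Gamma_1\rho(A)$. The expected size is thus at most
$$k\Gamma_1\sum_i\Big(\sum_{1\le|A|<k}\rho^i(A)+\sum_{J\text{ boosted for }i}\rho^i(J)\Big).$$
The first inner sum is at most $\sum_{j<k}\binom{m_i}j=O(m_i^{k-1})$. Lemma 5 bounds the second. ∎

**Proof of Corollary 1.** The upper bound is Theorem 2, since $\sum_im_i^{k-1}\le m^{k-1}$. For $k\ge3$, apply Theorem 1 with $\lambda=2$ and a cascade whose capacity is the largest power of two at most $m/2$. For $k=2$, take one unit-weight sampler on $T>m$ edges. By (3), a matching sample has $\Pr[Z_e\ne0]\ge1/\mathbb EZ_e^2\ge(m-1)/(T-1)$ for every edge. ∎

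### 9.4 Motif Counts

**Proof of Theorem 3.**

*Upper bounds.* Let $n$ be large. We use Lemma 2, taking the spare edges from the isolated ones. The other isolated edges have rate $n^{-2}$, and suffix edges have rate $1$. The remaining rates are as follows.

| Objective | Middle edge | Leaf edge | $(\mathbb E_JM^4)^{1/4}$ |
|---|---|---|---|
| Triangles | $1$ | $1/n$ | $O(n)$ |
| Four-cycles | $2000/n$ | $1$ if its middle edge passed, else $1/n$ | $O(n)$ |
| Both | $1$ | $\sqrt{2000/n}$ | $O(n^{3/2})$ |

Here $J$ is any copy of a motif being counted. The last column follows from binomial moments. In the second row, at most $1+\mathrm{Bin}(n,2000/n)$ middle edges pass, and each brings $2d$ leaves.

Take $m$ to be a large constant multiple of the last column, so that $\mathbb E_J(1+2M/m)^4\le1.001$. In rows one and three the triangle has $Y_J=1$, so its estimator has variance at most $0.001$. In rows two and three a passing four-cycle has $Y_J=n/2000$. The four-cycles are edge-disjoint and hence uncorrelated by (1), so their total has variance at most $n^2/1000$. Chebyshev's inequality gives accuracy of the post-stream estimates.

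*Lower bound.* Take a rule of capacity $m$ that is accurate for both motifs. Let $t$ be the last time before the suffix, and put $Z=X(t)$. The law of $Z$ does not depend on the suffix.

For a copy $J$ of either motif, let $J_0$ be its edges before the suffix, and let $W_J$ be its contribution to the estimate. Under either estimation method, Lemma 1 shows that $W_J$ has conditional mean at most $Z_{J_0}$ given the history at time $t$. It also shows that $W_J$ is either $0$ or at least $Z_{J_0}$. When the estimate of a count $N$ is within 10%, every contributing copy therefore has $Z_{J_0}\le2N$. Thus
$$0.81N\le\sum_J\mathbb E[W_J;\ Z_{J_0}\le2N]\le\sum_J\mathbb E[Z_{J_0};\ Z_{J_0}\le2N].$$

Choose a double star, a left leaf edge and a right leaf edge uniformly, independently of the run. Let $U$, $L$ and $R$ be the values of $Z$ on the middle, left and right edges. Averaging the last inequality over suffixes gives
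$$\mathbb E[U;\ U\le2]\ge0.81,\qquad\mathbb E[ULR;\ ULR\le2n]\ge0.81.\tag{7}$$
In particular, $\mathbb E[U;\ U>2]\le0.19$. Recall that every nonzero value of $Z$ is at least $1$.

Let $F$ be the average of $LR\,\mathbf 1\{LR\le2n\}$ over the $d^2$ leaf pairs of the chosen double star. Two independent leaf pairs overlap with probability at most $2/d$, and their repeated factor is then at most $2n$. A product over distinct edges has mean at most $1$. Therefore
$$\mathbb E[UF^2]\le1+4n/d=1.5.$$
By Cauchy–Schwarz, $\mathbb E[UF;\ U>2]\le\sqrt{0.19\cdot1.5}<0.54$. Together with (7), this gives
$$\mathbb E[ULR;\ U\le2,\ LR\le2n]\ge0.27.$$
One of $L$ and $R$ is at most $\sqrt{2n}$ on this event. Exchanging left and right if necessary,
$$\mathbb E\big[LR;\ L\le\sqrt{2n},\ R\le2n\big]\ge0.27/4.$$

Let $G$ be the average of $R\,\mathbf 1\{R\le2n\}$ over the right leaves. As above, $\mathbb E[LG^2]\le1+2n/d=1.25$. At most $m$ of the $nd$ left leaf edges are stored, so a final use of Cauchy–Schwarz yields
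$$(0.27/4)^2\le\mathbb E[LG^2]\cdot\mathbb E\big[L;\ L\le\sqrt{2n}\big]\le1.25\,\sqrt{2n}\,\frac m{8n^2}.$$
Hence $m=\Omega(n^{3/2})$. ∎

## References

[1] N. K. Ahmed, N. Duffield, T. L. Willke, R. A. Rossi. On sampling from massive graph streams. *PVLDB*, 2017. arXiv:1703.02625.

[2] N. K. Ahmed, N. Duffield, J. Neville, R. Kompella. Graph sample and hold: a framework for big-graph analytics. *KDD*, 2014.

[3] N. K. Ahmed, N. Duffield. Adaptive shrinkage estimation for streaming graphs. *NeurIPS*, 2020. arXiv:1908.01087.

[4] E. Cohen. Multi-objective weighted sampling. arXiv:1509.07445, 2015.

[5] E. Cohen, H. Kaplan, S. Sen. Coordinated weighted sampling for estimating aggregates over multiple weight assignments. *PVLDB*, 2009. arXiv:0906.4560.

[6] N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM* 54(6), 2007.

[7] R. Jayaram, J. Kallaugher. An optimal algorithm for triangle counting in the stream. arXiv:2105.01785, 2021.

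[8] J. Kallaugher, E. Price. A hybrid sampling scheme for triangle counting. *SODA*, 2017. arXiv:1610.02066.

[9] M. Kapralov, M. Makarov, S. Silwal, C. Sohler, J. Tardos. Motif cut sparsifiers. arXiv:2204.09951, 2022.

[10] A. Pavan, K. Tangwongsan, S. Tirthapura, K.-L. Wu. Counting and sampling triangles from a graph stream. *PVLDB* 6(14), 2013.

[11] M. Szegedy. The DLT priority sampling is essentially optimal. *STOC*, 2006.

[12] D. Ting. Adaptive threshold sampling. arXiv:1708.04970, 2017.

[13] K. Wang, C. Long, D. Yan, J. Zhang, H. V. Jagadish. Reinforcement learning enhanced weighted sampling for accurate subgraph counting on fully dynamic graph streams. arXiv:2211.06793, 2022.
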